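\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\lin}{lin}

\title{\Large How common is a large singularity degree?\\
Exact codimensions and generic error bounds in semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singularity degree $d$ of a semidefinite program (SDP) limits how far an
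approximate solution can be from an exact one: a backward error $\epsilon$ may
hide a forward error $\epsilon^{1/2^d}$. Almost every solvable SDP has $d=1$,
while the worst SDPs of order $n$ have $d=n-1$. We determine how common each
degree in between is.

We first sort SDPs into finitely many types, decide which types occur, and find
the exact codimension of each. The SDPs of singularity degree at least $d$ have
codimension at least $(d^3+4d-8)/8$ for even $d$, and at least $(d^3+3d-4)/8$
for odd $d$. Both values are attained. With $m$ constraints and $d\ge4$ the
codimension has order $d^2(d+\sqrt m)$. For $d=3$ it depends on how close $m$ is
to a triangular number. Imposing Slater's condition changes none of these numbers.

We next derive two error bounds. In a generic $k$-parameter family of SDPs of any
size, $d\le 2k^{1/3}$, and we find the exact maximum. For almost all constraint
matrices, $d\le 4+\sqrt{12n}$ simultaneously for all right hand sides and
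objectives. In both settings we construct examples that survive perturbation, in
which the degree has this order and the error exponent is exponentially small in
the degree.
\end{abstract}

\section{Introduction}

A nearly feasible and nearly optimal solution of a semidefinite program can be
very far from every optimal solution. This paper measures the set of SDPs in
which this happens. We work with the primal-dual pair
\[
(P)\quad
\begin{array}{rl}
\inf & \la C,X\ra\\
s.t. & \la A_i,X\ra=b_i\ \ (i=1,\dots,m)\\
     & X\succeq0
\end{array}
\qquad\qquad
(D)\quad
\begin{array}{rl}
\sup & \la b,y\ra\\
s.t. & Z=C-\sum_i y_iA_i\succeq0.
\end{array}
\]
The $A_i$ and $C$ belong to $\Sy^n$, the space of symmetric matrices of order
$n$, and $X\succeq0$ means that $X$ is positive semidefinite (psd). We write
$\A X=(\la A_i,X\ra)_{i=1}^m$ and $t(k)=k(k+1)/2$.

We view an SDP as a point $(\A,b,C)$ of the Euclidean space
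$\D(n,m)=(\Sy^n)^m\times\R^m\times\Sy^n$. We call it \emph{solvable} if
$A_1,\dots,A_m,C$ are linearly independent, $b\ne0$, and $(P)$ and $(D)$ have
optimal solutions $X^*$ and $Z^*$ with a common value $v^*$. The last condition
holds, for instance, when both problems satisfy Slater's condition. The optimal
set of $(P)$ is then described by
\begin{equation}\label{opt}
\A X=b,\qquad \la C,X\ra=v^*,\qquad X\succeq0 .
\end{equation}
The \emph{singularity degree} $d$ of the SDP is the least number of facial
reduction steps after which \eqref{opt} is strictly feasible. We have $d=1$
exactly when strict complementarity holds; see, e.g.,
\cite[Proposition 4.2]{Ding}.

For $X\succeq0$, the \emph{forward error} is the distance from $X$ to the optimal
set, and the \emph{backward error} is the norm of the residual of the equations in
\eqref{opt}. The \emph{error exponent} $\gamma$ of the SDP is the supremum of all
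$\alpha$ such that
\[
\text{forward error}=O\bigl((\text{backward error})^{\alpha}\bigr)
\]
on every bounded set of psd matrices. Sturm \cite{Sturm} proved
\begin{equation}\label{sturm}
\gamma\ge 2^{-d}.
\end{equation}
We use a normalized version of his example throughout.

\begin{Example}\label{ex1}
Let $n=d+1$, and consider
\[
\inf\ x_{11}\quad s.t.\quad x_{i+1,i+1}=x_{in}\ \ (i=1,\dots,d-1),\quad
x_{nn}=1,\quad X\succeq0 .
\]
In an optimal solution rows $1,\dots,d$ are forced to vanish one after another,
and the singularity degree is $d$. With
$\xi=(\epsilon^{1/2},\epsilon^{1/4},\dots,\epsilon^{1/2^d},1)^\top$, the matrix
$\xi\xi^\top$ has backward error $\epsilon$ and forward error at least
$\epsilon^{1/2^d}$.
\end{Example}

Pataki \cite{Pataki} recently asked how common such behavior is, and whether
Slater's condition prevents it. He gave a normal form that generates every SDP
without strict complementarity, and found large error gaps in many of the
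generated instances. He also likened his normal form to the Jordan form.

For the Jordan form, the question ``how common?'' has a classical answer. Arnold
\cite{Arnold} computed the codimension of each Jordan structure. This number is
how many parameters a family of matrices needs before the structure can appear
in a way that perturbation does not remove. It is also the exponent in the
probability that a random matrix is near that structure \cite{Demmel}.
Accordingly, we let
\[
\Sigma_d=\Sigma_d(n,m)=\{\text{solvable SDPs in $\D(n,m)$ with singularity degree
at least $d$}\}
\]
and ask:
\begin{enumerate}[label=(Q\arabic*)]
\item What is the codimension of $\Sigma_d$? Does Slater's condition change it?
\item Is Example \ref{ex1} typical among SDPs of singularity degree $d$?
\item How bad can $d$ and $\gamma$ be in a generic family of SDPs? How bad can
they be if the $A_i$ are generic, but an adversary picks $b$ and $C$?
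\end{enumerate}

Our answers rest on one formula.

\medskip\noindent
{\bf Informal Theorem \ref{main}.}
Record three integers at each step of facial reduction. Explicit inequalities
decide whether a given record belongs to some SDP, and an explicit formula gives
the codimension of the set of SDPs with that record. The codimension is the same
with or without Slater's condition.
\medskip

From here we obtain the following results.
\begin{enumerate}
\item The minimum of $\codim\Sigma_d(n,m)$ over all $n$ and $m$ is
\begin{equation}\label{kappa}
\kappa(d)=\begin{cases}(d^3+4d-8)/8&\text{if $d$ is even,}\\
(d^3+3d-4)/8&\text{if $d$ is odd.}\end{cases}
\end{equation}
SDPs of the same type as Example \ref{ex1} are rarer:
\[
\begin{array}{l|cccccccc}
d&1&2&3&4&5&6&7&8\\ \hline
\kappa(d)&0&1&4&9&17&29&45&67\\
\text{codimension of the type of Example \ref{ex1}}&0&2&6&13&24&40&62&91
\end{array}
\]
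For $d\ge4$ we find $\codim\Sigma_d(n,m)$ within an absolute constant factor, for
all $n$ and $m$ (Theorem \ref{degree}).

\item On a set of least codimension, the typical error exponent is at least
$1/(\lceil d/2\rceil2^{\lfloor d/2\rfloor})$, far better than \eqref{sturm}
predicts. Still, only $O(d^2)$ further conditions are needed to bring it within a
factor of two of Sturm's bound (Theorem \ref{errors}).

\item In generic $k$-parameter families the largest possible singularity degree is
exactly $\max\{d:\kappa(d)\le k\}$, which is at most $2k^{1/3}$. This gives an
error exponent that does not depend on $n$ or $m$, and is optimal within a factor
of four (Corollary \ref{families}).

\item For almost all $A_1,\dots,A_m$, the worst case bound $d\le\min\{m,n-1\}$
improves to $d\le\min\{m,4+\sqrt{12n}\}$, for all $b$ and $C$ at once. This is the
right order whenever $m\le n^2/4$ (Theorem \ref{sqrt}).
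\end{enumerate}

\paragraph{Organization of the paper, and reader's guide}
After reviewing the literature and fixing notation, we state Theorem \ref{main} in
Subsection \ref{sub-formula}, and prove there the short lemma that carries all
its convex geometry. Section \ref{sec-degree} minimizes the codimension formula.
Section \ref{sec-errors} turns to error exponents, families, and random SDPs.
Section \ref{sec-sqrt} treats generic constraint matrices. We postpone the
parameter count that proves Theorem \ref{main} to Section \ref{sec-proof}. That
section does not use Sections \ref{sec-degree}--\ref{sec-sqrt}, so it can also be
read first.

\subsection{Related literature}

Alizadeh, Haeberly, and Overton \cite{AHO} proved that strict complementarity is
generic; see \cite{PT,DJS} for general cones. In our notation, $\Sigma_2$ has
measure zero. A count in their style gives a little more. A solvable SDP is
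determined by $\A$, an optimal $y$, and $X^*-Z^*$, and on $\Sigma_d$ this last
matrix has corank at least $d-1$. Hence $\codim\Sigma_d\ge t(d-1)$. We know of no
better earlier bound, and \eqref{kappa} shows that the true order is cubic.

The ranks that occur generically are given by the Pataki inequalities; see
\cite{AHO,NRS}. Jiang and Sturmfels \cite{JS} showed that the subspaces which give
a nonclosed projection of the psd cone fill out hypersurfaces in a Grassmannian,
indexed by these ranks. These hypersurfaces correspond to the types of
codimension zero in Theorem \ref{main}. Solution trajectories of one-parameter
families of SDPs are classified in \cite{BHKM}. The stratification in \cite{BDFL}
is of the primal-dual variables of a fixed problem, whereas we partition the
space of problems. For codimensions of Jordan and Kronecker structures we refer
to \cite{Arnold,DE}.

The effect of the singularity degree on convergence and on growth conditions is
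studied in \cite{SWW,Ding}. Bounds that come from combinatorial structure appear
in \cite{Tanigawa,Hu}. The closest work to ours is \cite{Pataki}, which also shows
that a system in normal form has singularity degree equal to its number of
equations precisely when all the equations are used and certain ``critical
blocks'' are nonzero. Part \ref{two-b} of Lemma \ref{two} adapts the argument
used there to merge two facial reduction steps.

\subsection{Notation and preliminaries}

For a subspace $V\subseteq\R^n$ we let $\Sy(V)$ be the space of symmetric
matrices with range in $V$. For subspaces $U$ and $W$, we write $X(U,W)$ for the
corresponding block of $X$, that is, for the bilinear form $X$ restricted to
$U\times W$. We let $E_{ii}$ be the $i$th diagonal unit matrix, and
$x_+=\max\{x,0\}$. The symbol $[\,\cdot\,]$ is $1$ if the enclosed statement is
true and $0$ otherwise.

We use the following facts about semialgebraic sets \cite{BCR}. A set defined by
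a first order formula over the reals is semialgebraic, and is a finite union of
smooth manifolds. If all fibers of a semialgebraic surjection have dimension $k$,
then the dimension of the domain exceeds that of the image by $k$. The
$p$-dimensional subspaces of a $(p+m)$-dimensional space form a semialgebraic set
of dimension $pm$, the Grassmannian. Every set whose dimension we count is
defined by a first order formula.

\begin{Definition}\label{chain}
Let $K\subseteq\Sy^n$ be a subspace that contains a nonzero psd matrix. Its
\emph{chain} $\R^n=V_0\supset V_1\supset\dots\supset V_d$ is built as follows.
Given $V_i$, set
\[
K_i=K\cap\Sy(V_i),\qquad L_i=K_i^\perp\cap\Sy(V_i).
\]
If $L_i$ contains no nonzero psd matrix, we stop and set $d=i$. Otherwise we let
$P_{i+1}$ be the range of a maximum rank psd matrix in $L_i$, and set
$V_{i+1}=V_i\cap P_{i+1}^\perp$.
\end{Definition}

The range of a sum of psd matrices is the sum of their ranges. So every psd
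matrix in $L_i$ has range in $P_{i+1}$, and the chain is unique. Every psd matrix
in $K$ lies in $K_d$, so $V_d$ and $K_d$ are nonzero.

To a solvable SDP we attach the subspace
\begin{equation}\label{K}
K=\lin\{X:\ \A X=b,\ \la C,X\ra=v^*\}.
\end{equation}
It has codimension $m$, it contains $X^*\neq0$, and it is orthogonal to
$Z^*\ne0$. The space $L_i$ consists of those linear combinations of the equations
in \eqref{opt} that have zero right hand side, restricted to $V_i$. Thus the chain
of $K$ is facial reduction with steps of maximum rank, and its length $d$ is the
singularity degree \cite{Sturm}, \cite[Section 2.2]{SWW}.

\begin{Definition}\label{type}
The \emph{type} of $K$, and of an SDP to which $K$ is attached, is the sequence
$\tau=(r_i,e_i,f_i)_{i=1}^d$ of positive integers given by
\[
r_i=\dim P_i,\qquad e_i=\dim L_{i-1}-\dim L_i,\qquad
f_i=\dim\bigl(L_{i-1}\cap\Sy(P_i)\bigr).
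\]
\end{Definition}

In words, step $i$ deletes $r_i$ rows and columns. This makes $e_i$ equations
trivial, and $f_i$ of these involve only the deleted diagonal block.

Given $n$, $m$, and any sequence $\tau$ of $d$ triples, we define
\begin{equation}\label{derived}
\begin{aligned}
n_i&=n-(r_1+\dots+r_i),& m_i&=m-(e_1+\dots+e_i),\qquad p_i=t(n_i)-m_i,\\
z_i&=r_in_i+f_i-e_i,& q_i&=p_{i-1}-p_i=z_i+t(r_i)-f_i .
\end{aligned}
\end{equation}
If $K$ has codimension $m$ and type $\tau$, then $n_i$, $m_i$, and $p_i$ are the
dimensions of $V_i$, $L_i$, and $K_i$.

\subsection{The codimension formula}\label{sub-formula}

\begin{Theorem}\label{main}
Let $\tau=(r_i,e_i,f_i)_{i=1}^d$ be a sequence of $d\ge1$ triples of positive
integers. Then $\D(n,m)$ contains a solvable SDP of type $\tau$ if and only if
\begin{equation}\label{adm}
n_d\ge1,\quad 1\le p_d\le t(n_d),\quad f_i\le\min\{e_i,t(r_i)\}\ \ (i\le d),\quad
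z_i\ge1\ \ (i<d),\quad z_d\ge0 .
\end{equation}
In this case the SDPs of type $\tau$ form a semialgebraic set of codimension
\begin{equation}\label{formula}
c(\tau)=-1+\sum_{i=1}^d\Bigl(f_i+(f_i-1)z_i+e_i(p_i-1)\Bigr)
+\sum_{i=1}^{d-1}\bigl(r_ir_{i+1}+1-z_i\bigr)_+ .
\end{equation}
Those among them in which both $(P)$ and $(D)$ satisfy Slater's condition form a
set of the same codimension.
\end{Theorem}

As a first check, $c(\tau)=0$ exactly when $d=f_1=p_1=1$. Then \eqref{adm} reads
$t(n_1)\le m\le t(n)-t(r_1)$. These are the Pataki inequalities for the ranks
$n_1$ of $X^*$ and $r_1$ of $Z^*$.

\begin{Example}(Example \ref{ex1} continued)
Here $m=d$ and $r_i=e_i=f_i=1$. Hence $p_i-1=t(d-i)$ and $z_i=d+1-i$, and
\eqref{formula} gives $c(\tau)=(d^3+5d-6)/6$.

For $d=3$ this is $6$. Let us add the equation $x_{34}=0$. The singularity degree
is still $3$, but now $m=4$, $(e_1,e_2,e_3)=(1,1,2)$, and
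$(p_1,p_2,p_3)=(3,1,1)$. The codimension drops to $4$.
\end{Example}

The last sum in \eqref{formula} is the price of keeping consecutive steps from
merging into one. To explain it, we prove the relevant lemma right away.

\begin{Lemma}\label{two}
Let $K\subseteq\Sy^n$ be a subspace, and let $S\in K^\perp$ be psd with range
$P$. Set $V=P^\perp$ and $K_1=K\cap\Sy(V)$. Let $S'$ be a maximum rank psd matrix
in $K_1^\perp\cap\Sy(V)$, and let $P'$ be its range. Call $P$ \emph{maximal} if
every psd matrix in $K^\perp$ has range in $P$.
\begin{enumerate}[label=(\alph*)]
\item\label{two-a} Suppose that $P'=\{0\}$, or that some $Y\in K$ has
$Y(P,P+P')=0$ and $Y(P',P')\succ0$. Then $P$ is maximal.
\item\label{two-b} Suppose that $P'\ne\{0\}$ and $P$ is maximal. Then some
$Y\in K$ has $Y(P,P+P')=0$ and $Y(P,V)\ne0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\ref{two-a} Let $M\in K^\perp$ be psd. Its block $M(V,V)$ is psd and orthogonal
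to $K_1$, so the range of this block is in $P'$. Since $M$ is psd, it follows that
$M\in\Sy(P+P')$. If $P'=\{0\}$, we are done. Otherwise
$0=\la M,Y\ra=\la M(P',P'),Y(P',P')\ra$, so $M(P',P')=0$ and $M\in\Sy(P)$.

\ref{two-b} Suppose there is no such $Y$. Then every $Y\in K$ with $Y(P,P+P')=0$
lies in $K_1$, and so is orthogonal to $S'$. Hence, on $K$, the functional
$\la S',\cdot\,\ra$ is a linear combination of the entries of the block
$(P,P+P')$. That is, $S'+M\in K^\perp$ for some $M\in\Sy(P+P')$ with
$M(P',P')=0$. For large $\lambda$ the matrix $\lambda S+S'+M$ is psd with range
$P+P'$, and it lies in $K^\perp$. This contradicts maximality.
\end{proof}

\section{The singularity degree}\label{sec-degree}

By Theorem \ref{main}, the codimension of $\Sigma_d(n,m)$ is the minimum of
$c(\tau)$ over the finitely many types that have at least $d$ steps and satisfy
\eqref{adm}. In this section we evaluate that minimum. We set
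\[
m^*(d)=\lfloor d/2\rfloor+t(\lceil d/2\rceil)+1 .
\]

\begin{Theorem}\label{degree}
Let $d\ge2$. The set $\Sigma_d(n,m)$ is nonempty if and only if
$d\le\min\{m,\,n-1,\,t(n)-m\}$. When it is nonempty, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item\label{d1} We have $\codim\Sigma_d\ge\kappa(d)$. Equality holds for
$m=m^*(d)$ and every $n\ge d+1$.
\item\label{d2} If $d\ge4$, then $\codim\Sigma_d>\sqrt{2m}$ and
\[
\tfrac1{60}\,d^2(d+\sqrt m)\le\codim\Sigma_d\le d^2(d+\sqrt m).
\]
\item\label{d3} If $d=3$ and $4\le m\le t(n)-4$, then $\codim\Sigma_3=4+\delta$.
Here $\delta$ is the distance from $m$ to the set
$\{t(\nu)-2,\ t(\nu)-1:\ 3\le\nu\le n-1\}$.
\end{enumerate}
\end{Theorem}

For instance, let $n=50$. Degree three has codimension $4$ when $m=819$,
codimension $24$ when $m=839$, and codimension $4$ again when $m=859$.

\begin{proof}
By \eqref{derived} and \eqref{adm}, a type with $d$ steps satisfies
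\begin{equation}\label{basic}
\begin{gathered}
q_i\ge z_i\ge1\ \ (i<d),\qquad q_d\geq 0,\qquad p_i-1\ge q_{i+1}+\dots+q_d,\\
e_i+q_i=t(n_{i-1})-t(n_i)\ge n_{i-1}\ge d-i+2 .
\end{gathered}
\end{equation}
If $i<d$ and $q_i=1$, then $z_i=1$, so the $i$th term in the last sum of
\eqref{formula} is positive. Hence
\begin{equation}\label{low1}
c(\tau)\ge d-1+\sum_{i\le d}e_i(p_i-1)+\sum_{i<d}[q_i=1].
\end{equation}
The middle sum is at least $\sum_{i<j<d}e_iq_j$, and
$e_iq_j\ge1+(e_i-1)+(q_j-1)$ for $i<j<d$. Therefore
\begin{equation}\label{low2}
c(\tau)\ge t(d-1)+\sum_{i<d}T_i,\qquad
T_i:=(d-1-i)(e_i-1)+(i-1)(q_i-1)+[q_i=1].
\end{equation}
The lower bounds in \ref{d1} and \ref{d2} do not decrease with $d$, so it is
enough to prove them for types with exactly $d$ steps.

\smallskip
\emph{Nonemptiness.} The conditions are necessary, because $m\ge\sum e_i\ge d$,
$n\ge d+1$, and $t(n)-m=p_0\ge d$. For the converse, pick $1\le r\le n-d$. Set
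$r_1=n-r-d+1$, $r_2=\dots=r_d=1$, and all $f_i=1$, so that $n_i=r+d-i$ for
$i\ge1$. Then \eqref{adm} holds with $p_d=1$ whenever
\[
1\le e_i\le n_i\ \ (i<d),\qquad 1\le e_d\le r+1,\qquad m=t(r)-1+\textstyle\sum_i e_i .
\]
Start with all $e_i=1$. Raise $e_d$ to its upper bound one unit at a time, then
$e_{d-1}$, and so on. In this process $m$ takes every value from $t(r)-1+d$ to
$t(r+d)-d$. These ranges overlap for consecutive $r$, and they cover all $m$ with
$d\le m\le t(n)-d$.

In the types just built, each pair $i<j$ has $e_i=1$ or $q_j\le1$, so
$e_iq_j\le r+d$. Each term in the last sum of \eqref{formula} is at most $1$,
since $r_i+e_i-r_in_i\le 1-(r_i-1)(n_i-1)$. Also $r\le\sqrt{2m}$. So
$c(\tau)\le2d+\binom d2(d+\sqrt{2m})\le d^2(d+\sqrt m)$, which is the upper bound
in \ref{d2}.

\smallskip
\emph{Proof of \ref{d1}.} By \eqref{basic}, $(e_i-1)+(q_i-1)\ge d-i$. Thus
\begin{equation}\label{Ti}
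T_i\ge\begin{cases}
(i-1)(d-i)+(d-2i)(e_i-1)&\text{if }i\le d/2,\\
(d-1-i)(d-i)+(2i-d)(q_i-1)+[q_i=1]&\text{if }i>d/2 .
\end{cases}
\end{equation}
In the second case the last two terms add up to at least $1$. So
\[
c(\tau)\ge t(d-1)+\sum_{i\le d/2}(i-1)(d-i)+\sum_{d/2<i<d}\bigl((d-1-i)(d-i)+1\bigr).
\]
The right hand side equals $a^3+a-1$ if $d=2a$, and $a^3+3t(a)$ if $d=2a+1$. In
both cases it is $\kappa(d)$.

For equality, let $\tau^*$ be the type with $r_1=n-d$, $r_2=\dots=r_d=1$, all
$f_i=1$, and
\begin{equation}\label{star}
e_i=1\ \ (i\le d/2),\qquad e_i=d-i+1\ \ (d/2<i<d),\qquad e_d=2 .
\end{equation}
The $e_i$ add up to $m^*(d)$, so for $m=m^*(d)$ we have $n_d=p_d=1$. Further,
$z_i=r_in_i\ge r_i+1$ for $i\le d/2$, and $z_i=q_i=1$ for $d/2<i<d$, and
$z_d=q_d=0$. So \eqref{adm} holds. Each pair $i<j<d$ has $e_i=1$ or $q_j=1$, and
every lower estimate of $c(\tau)$ above is an equality.

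\smallskip
\emph{Proof of \ref{d2}.} Since $d\ge4$, we have $p_2-1\ge1$ and
$p_1-1\ge q_2+1$. By \eqref{low1} and \eqref{basic},
\[
c(\tau)\ge3+e_1+q_2+e_2\ge3+e_1+n_1 .
\]
On the other hand, $m\le e_1+t(n_1)\le t(e_1+n_1)$. Hence $c(\tau)>\sqrt{2m}$.

By \ref{d1} we have $c(\tau)\ge d^3/8$, so it remains to show
$c(\tau)\ge d^2\sqrt m/50$. Let $j=\lfloor d/2\rfloor$.

If $e_1+\dots+e_j\ge m/2$, then \eqref{low1} gives
$c(\tau)\ge(d-1-j)m/2\ge dm/8$. The geometric mean of this bound and $d^3/8$ is
$d^2\sqrt m/8$.

Otherwise $t(n_j)\ge m_j>m/2$, so $n_j+1>\sqrt m$. As $n_j\ge3$, we get
$n_j-1>\sqrt m/2$. For $i\le j$ we have
$T_i\ge(i-1)(e_i+q_i-2)\ge(i-1)(n_j-1)$. Hence
$c(\tau)\ge\binom j2\sqrt m/2\ge d^2\sqrt m/50$.

\smallskip
\emph{Proof of \ref{d3}.} Take a type with at least three steps, and set
$\nu=n_1$, $u=e_1$, and $v=p_1-1$. Then $3\le\nu\le n-1$, $v\ge q_2\ge1$, and
$m=t(\nu)-1+u-v$. So $\delta\le u-v$ if $u\ge v$, and $\delta\le v-u-1$ if $u<v$.
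In either case \eqref{low1} gives
\[
c(\tau)\ge2+uv+[v=1]\ge4+\delta .
\]
Conversely, let $3\le\nu\le n-1$ and $1\le u,v\le\nu-1$. Take all $f_i=1$, and
\[
(r_1,r_2,r_3)=(n-\nu,1,1),\qquad (e_1,e_2,e_3)=(u,\ \nu-v,\ \nu-1).
\]
This type satisfies \eqref{adm} for $m=t(\nu)-1+u-v$, and has
$c(\tau)=2+uv+[v=1]$. Choose $\nu$ so that the distance $\delta$ is attained.
If $m=t(\nu)-1+\delta$, take $(u,v)=(1+\delta,1)$. If $m=t(\nu)-2-\delta$, take
$(u,v)=(1,2+\delta)$. Both choices give $c(\tau)=4+\delta$.

It remains to check that $u,v\le\nu-1$. In the first case
$\delta\le\lfloor\nu/2\rfloor\le\nu-2$ if $\nu<n-1$, and $m\le t(n)-4$ gives
$\delta\le\nu-2$ if $\nu=n-1$. In the second case
$\delta\le\lfloor(\nu-1)/2\rfloor\le\nu-3$ if $\nu>3$, and $m\ge4$ gives
$\delta=0$ if $\nu=3$.
\end{proof}

\section{Forward and backward errors}\label{sec-errors}

\subsection{The most common SDPs of a given degree}

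By \eqref{sturm} and Theorem \ref{degree}, the SDPs with $\gamma\le2^{-d}$ lie in
a set of codimension at least $\kappa(d)$. A large degree need not make the
exponent small, so it is not clear that this estimate is close to sharp. The next
theorem shows that it is, although the typical member of $\Sigma_d$ behaves much
better.

\begin{Theorem}\label{errors}
Let $d\ge2$, $n=d+1$, and $m=m^*(d)$.
\begin{enumerate}[label=(\arabic*)]
\item\label{e1} Outside a subset of smaller dimension, every SDP in $\Sigma_d$
has $\gamma\ge1/(\lceil d/2\rceil\,2^{\lfloor d/2\rfloor})$.
\item\label{e2} The set $\Sigma_d$ contains a semialgebraic set, of codimension
at most $\kappa(d+1)$ in $\D(n,m)$, on which $\gamma\le2^{1-d}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $a=\lfloor d/2\rfloor$. Since $n=d+1$, all types in $\Sigma_d$ have $d$
steps, $r_i=f_i=1$, and $n_d=p_d=1$. For a given SDP we use an orthonormal basis
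whose $i$th vector spans $P_i$ and whose last vector spans $V_d$. Then $X^*$ is a
multiple of $E_{nn}$, and it is the only optimal solution.

In a matrix from $K_{i-1}$, the first $i-1$ rows and the entry $(i,i)$ vanish. Let
$\B_i$ be the space formed by the $i$th rows of these matrices. In type $\tau^*$,
the space $\B_i$ contains all vectors supported on $\{i+1,\dots,n\}$ when
$i\le a$. When $a<i<d$, it is a line, and by Lemma \ref{two} it is supported on
$\{i+2,\dots,n\}$. In the count of Section \ref{sec-proof} this line is otherwise
arbitrary and contributes $d-i-1$ parameters. By Lemma \ref{step}, the number of
all other parameters does not depend on which lines are chosen.

\smallskip
\emph{Proof of \ref{e1}.} Suppose $c(\tau)=\kappa(d)$. Then $q_d=0$, because we
dropped the term $e_1q_d$ in deriving \eqref{low2}. By \eqref{Ti}, $e_i=1$ for
$i<d/2$, and $q_i=1$ for $(d+1)/2<i<d$. This fixes every $e_i$ but one, and
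$\sum e_i=m$ fixes that one. So $\tau=\tau^*$, and we may discard all other types.

For $a<i<d$ write $K_{i-1}=K_i+\R Y_i$. After discarding another set of smaller
dimension, we may assume that the entry $(i,i+2)$ of each $Y_i$ is nonzero.

Let $X$ range over a bounded set of psd matrices, with backward error
$0<\epsilon\le1$. Then $X$ is within $O(\epsilon)$ of $K$. We first take $a$ steps
of Sturm's argument. If $X$ is within $O(\eta)$ of $K_{i-1}$, where $\eta\le1$,
then $x_{ii}=O(\eta)$, so row $i$ is $O(\sqrt\eta)$. Thus $X$ is within
$O(\sqrt\eta)$ of the subspaces $K$ and $\Sy(V_i)$, hence of their intersection
$K_i$. So, with $\eta=\epsilon^{1/2^a}$, there are bounded $y_i$ such that
\[
X=y_dE_{nn}+\sum_{a<i<d}y_iY_i+O(\eta).
\]
Set $w_a=\eta$, $w_i=\max\{w_{i-1},|y_i|\}$ for $a<i<d$, and
$w_d=\max\{w_{d-1},1\}$. For $a<i<d$ we have $x_{ii}=O(w_{i-1})$ and
$x_{i+2,i+2}=O(w_{i+1})$. Also $x_{i,i+2}$ is a fixed nonzero multiple of $y_i$,
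plus $O(w_{i-1})$. Since $X\succeq0$, we get $w_i^2=O(w_{i-1}w_{i+1})$, that is,
$w_i/w_{i+1}=O(w_{i-1}/w_i)$. Therefore
\[
(w_{d-1}/w_d)^{d-a}=O\Bigl(\prod_{i=a}^{d-1}w_i/w_{i+1}\Bigr)=O(\eta).
\]
So $X$ is within $O(\eta^{1/(d-a)})$ of the line $\R E_{nn}$. The only point on
this line that satisfies the equations in \eqref{opt} is $X^*$. Hence
$\|X-X^*\|=O(\eta^{1/(d-a)})$, as required.

\smallskip
\emph{Proof of \ref{e2}.} Consider the SDPs of type $\tau^*$ with the following
property: for each $i<d$ there is $Y_i\in K_{i-1}$ whose $i$th row is
$(0,\dots,0,\pm1)$ and whose entry $(i+1,i+1)$ is positive. This fixes the lines
$\B_i$ for $a<i<d$. By the last sentence of Lemma \ref{step}, it costs no further
parameters. So these SDPs have codimension
\[
\kappa(d)+\sum_{a<i<d}(d-i-1)\le\kappa(d)+d^2/8\le\kappa(d+1).
\]
We show that they behave like the arrow-shaped SDP in \cite[Example 3.3]{dK}. Fix
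a large $\lambda$. For small $\theta>0$, set $y_{d-1}=\theta$ and
$y_{i-1}=\lambda y_i^2$ for $1\le i<d$. Let
\[
X_\theta=E_{nn}+y_0E_{11}+\sum_{i=1}^{d-1}y_iY_i .
\]
As $\theta\to0$, we have $y_{i-1}=o(y_i)$. For $i\le d$, the entry $(i,i)$ of
$X_\theta$ is $(\beta_i+o(1))y_{i-1}$, where $\beta_i>0$ does not depend on
$\lambda$. For $i<j\le d$, the entry $(i,j)$ is $O(y_{i-1})$. The entry $(i,n)$ is
$\pm y_i+O(y_{i-1})$ for $i<d$, and $O(y_{d-1})$ for $i=d$.

Divide row and column $i$ by $\sqrt{y_{i-1}}$ for $i\le d$. The result converges
to a matrix with diagonal $(\beta_1,\dots,\beta_d,1)$ whose other entries are $0$
or $\pm\lambda^{-1/2}$. This limit is positive definite if $\lambda$ is large.
Hence $X_\theta\succ0$ for small $\theta$.

Finally, $X_\theta-y_0E_{11}$ lies in $K$ and tends to $E_{nn}$. So it satisfies
the equations in \eqref{opt} after multiplication by a factor with a positive
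limit. The same multiple of $X_\theta$ has backward error
$O(y_0)=O(\theta^{2^{d-1}})$. Its forward error is at least its entry $(d,d)$,
which has order $\theta$.
\end{proof}

\subsection{Generic families and random SDPs}

For $k\ge1$ let $D(k)=\max\{d:\kappa(d)\le k\}$. By \eqref{kappa},
$2k^{1/3}-O(1)\le D(k)\le2k^{1/3}$. A \emph{$k$-parameter family} is a $C^1$ map
$\Phi:\R^k\to\D(n,m)$.

\begin{Corollary}\label{families}
\mbox{}
\begin{enumerate}[label=(\arabic*)]
\item Let $\Phi$ be a $k$-parameter family. For almost every $\Delta\in\D(n,m)$,
every solvable SDP in the family $\Phi+\Delta$ has
\[
d\le D(k)\qquad\text{and}\qquad\gamma\ge2^{-D(k)} .
\]
If $k\le\sqrt{2m}$, then it also has $d\le3$ and $\gamma\ge1/8$.
\item For suitable $n$ and $m$ there is a $k$-parameter family such that every
family close to it in the $C^1$ norm contains an SDP with $d\ge D(k)$. For
$k\ge4$ the same holds with $\gamma\le4\cdot2^{-D(k)}$ in place of $d\ge D(k)$.
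\end{enumerate}
\end{Corollary}

\begin{proof}
Let $\Sigma\subseteq\D(n,m)$ be semialgebraic. The family $\Phi+\Delta$ meets
$\Sigma$ only if $\Delta$ is in the image of the map
$(\sigma,\theta)\mapsto\sigma-\Phi(\theta)$, defined on $\Sigma\times\R^k$. If
$\codim\Sigma>k$, this image has measure zero. Part (1) follows from Theorem
\ref{degree} and \eqref{sturm}, on taking $\Sigma=\Sigma_{D(k)+1}$ and
$\Sigma=\Sigma_4$.

If $\codim\Sigma\le k$, choose a smooth manifold of that codimension inside
$\Sigma$, and an affine $\Phi$ that meets it transversally. By the implicit
function theorem all nearby families meet it too. For part (2) we apply this to
$\Sigma_{D(k)}$ with $m=m^*(D(k))$, and to the set in Theorem
\ref{errors}\ref{e2} with $d=D(k)-1$.
\end{proof}

So three parameters generically produce singularity degree at most two. Degree
three needs four parameters, and degree four needs nine.

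\begin{Corollary}\label{random}
Suppose $\Sigma_d(n,m)$ is nonempty and has codimension $c$. The probability that
a standard Gaussian point of $\D(n,m)$ is within distance $\epsilon$ of
$\Sigma_d$ is $\Theta(\epsilon^{c})$ as $\epsilon\to0$. In particular, it is
$O(\epsilon^{\kappa(d)})$. The constants depend on $n$ and $m$.
\end{Corollary}

\begin{proof}
For the lower bound, take a tube around a smooth piece of $\Sigma_d$ of
codimension $c$. For the upper bound, the Zariski closure of $\Sigma_d$ is a real
algebraic set of codimension $c$. By Wongkew's theorem \cite{Wongkew}, the
$\epsilon$-neighborhood of such a set meets each unit ball in volume
$O(\epsilon^c)$, uniformly over the balls. Sum over a lattice of balls that
covers the space, weighted by the Gaussian density.
\end{proof}

These results do not conflict with the experiments in \cite{Pataki}. The
instances there are drawn from inside $\Sigma_2$, by a generator that imposes a
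facial reduction sequence of prescribed length.

\section{Generic constraints, with arbitrary right hand side and objective}
\label{sec-sqrt}

Often the constraint matrices are fixed, and the SDP is solved for many choices
of $b$ and $C$. This family has more than $n^2/2$ parameters, so Corollary
\ref{families} would allow a degree of order $n^{2/3}$. The correct order is
smaller.

\begin{Theorem}\label{sqrt}
\mbox{}
\begin{enumerate}[label=(\arabic*)]
\item\label{s1} For almost every $\A\in(\Sy^n)^m$, every solvable SDP $(\A,b,C)$
has singularity degree
\[
d\le\min\{m,\ 4+\sqrt{12n}\}.
\]
\item\label{s2} Suppose $1\le\ell<m$ and $n\ge\sqrt{2m}+(\ell+1)^2$. Then there is
a nonempty open set of $\A$, each of which admits $b$ and $C$ such that $(\A,b,C)$
is solvable, $\gamma\le2^{-\ell}$, and $d\ge\ell$.
\end{enumerate}
\end{Theorem}

For $n\ge16$ and $2\le m\le n^2/4$ we may take
$\ell=\min\{m,\lfloor\sqrt n/2\rfloor\}-1$. In this range, therefore, the best
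error exponent that is valid for almost all $\A$ and all $b$ and $C$ is
$2^{-\Theta(\min\{m,\sqrt n\})}$.

\begin{proof}[Proof of \ref{s1}]
We begin with a property of a generic subspace $N\subseteq\Sy^n$ of codimension
$m$. Take a flag $W_1\supset\dots\supset W_h$ in $\R^n$, and set $w_i=\dim W_i$,
$\nu_i=\dim(N\cap\Sy(W_i))$, and $\nu_{h+1}=0$. Fix the flag and the $\nu_i$, and
choose the spaces $N\cap\Sy(W_h),\dots,N\cap\Sy(W_1),N$ in this order. This takes
at most
\[
\sum_{i=1}^h(\nu_i-\nu_{i+1})(t(w_i)-\nu_i)+(\dim N-\nu_1)\,m
\]
parameters. The flag itself takes at most $nw_1$ parameters, and the Grassmannian
has dimension $m\dim N$. There are finitely many choices of the integers
involved. So, outside a set of smaller dimension, $N$ satisfies
\begin{equation}\label{flag}
\sum_{i=1}^h(\nu_i-\nu_{i+1})\bigl(m-t(w_i)+\nu_i\bigr)\le nw_1
\qquad\text{for every flag.}
\end{equation}
Hence, for almost every $\A$, this holds for $N=\ker\A$.

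Now let $(\A,b,C)$ be solvable. We already know $d\le m$, and we may assume
$d\ge5$. We have $K=(N\cap(Z^*)^\perp)+\R X^*$, and $X^*\notin N$. For $i\ge1$ the
space $\Sy(V_i)$ contains $X^*$ and is orthogonal to $Z^*$. So
$\dim(N\cap\Sy(V_i))=p_i-1$, and
\[
m-t(n_i)+(p_i-1)=e_1+\dots+e_i-1\ge0 .
\]
Apply \eqref{flag} to $V_j\supset\dots\supset V_d$, where $j=\lfloor d/2\rfloor$.
Using $e_i,q_i\ge1$ for $i<d$, we get
\[
nn_j\ge\sum_{j<i<d}q_i(e_1+\dots+e_{i-1}-1)
\ge\sum_{j<i<d}\bigl((i-2)q_i+(d-1-i)(e_i-1)\bigr).
\]
For $i>j$ we have $i-2\ge d-1-i$. Set $H=d-2-j$. Since
$e_i+q_i=t(n_{i-1})-t(n_i)$ and $n_{j+h}\le n_j-h$, we obtain
\begin{align*}
nn_j&\ge\sum_{j<i<d}(d-1-i)(e_i+q_i-1)
=\sum_{h=1}^H\bigl(t(n_j)-t(n_{j+h})-h\bigr)\\
&\ge\sum_{h=1}^H\bigl(hn_j-t(h)\bigr)
=t(H)\Bigl(n_j-\frac{H+2}3\Bigr).
\end{align*}
As $n_j\ge H+3$, the last expression is at least $H^2n_j/3$. So $H\le\sqrt{3n}$,
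and $d\le2H+4\le4+\sqrt{12n}$.
\end{proof}

\begin{proof}[Proof of \ref{s2}]
We plant Example \ref{ex1} on a face of the psd cone, in such a way that a small
perturbation of $\A$ only moves the face.

Define $r\ge0$ by $t(r)<m-\ell\le t(r+1)$, so that $r<\sqrt{2m}$. Split $\R^n$
orthogonally as $U\oplus W\oplus U'$, where $U$ has orthonormal basis
$u_0,\dots,u_\ell$ and $\dim W=r$. By the assumption on $n$, the space $U'$
contains orthonormal vectors $u'_{ik}$ for $1\le i\le\ell$ and $0\le k\le\ell$.
Set $V=U\oplus W$ and $W^+=W+\R u_0$.

For $Y\in\Sy(V)$ write $y_{ik}=u_i^\top Yu_k$. Define $M_1,\dots,M_\ell\in\Sy(U)$
by
\[
\la M_1,Y\ra=y_{11},\qquad \la M_i,Y\ra=y_{ii}-y_{0,i-1}\quad(2\le i\le\ell),
\]
and let
\[
\bar A_i=M_i+\sum_{k=0}^\ell\bigl(u_k(u'_{ik})^\top+u'_{ik}u_k^\top\bigr)
\qquad(i\le\ell).
\]
Choose linearly independent $\bar A_{\ell+1},\dots,\bar A_m\in\Sy(W^+)$ that
include $u_0u_0^\top$ and a basis of $\Sy(W)$. This is possible by the choice of
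$r$.

For a linear map $T:V\to\R^n$ and scalars $\lambda_{ij}$, consider the equations
\begin{equation}\label{plant}
T^\top\Bigl(A_i+\sum_{j>\ell}\lambda_{ij}A_j\Bigr)T=M_i\qquad(i\le\ell).
\end{equation}
They hold when $\A=\bar\A$, $\lambda=0$, and $T$ is the inclusion. We claim that
at this point the derivative of the left hand side in $(T,\lambda)$ maps onto
$\Sy(V)^\ell$. In a direction $\dot T:V\to U'$, the $i$th component of the
derivative is $\sum_k(u_kx_{ik}^\top+x_{ik}u_k^\top)$, where the vectors
$x_{ik}=\dot T^\top u'_{ik}$ can be chosen freely in $V$. This yields every tuple
whose $(W,W)$ blocks vanish. The $\lambda_{ij}$ supply those blocks, and the claim
follows.

By the implicit function theorem, for every $\A$ near $\bar\A$ the system
\eqref{plant} has a solution with $T$ near the inclusion. Let $Y^*\in\Sy(V)$ be
the orthogonal projector onto $W^+$. Set $X^*=TY^*T^\top$ and $b=\A X^*$, and let
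$C$ be the projector onto the orthogonal complement of the range of $T$. Then
$X^*$ and $Z^*=C$ are optimal. Also $b\ne0$ and $A_1,\dots,A_m,C$ are linearly
independent, since this is true at $\bar\A$. So the SDP is solvable.

Its optimal solutions are the matrices $TYT^\top$ with $Y\succeq0$ and
\begin{equation}\label{face}
\la M_i,Y\ra=0\ \ (i\le\ell),\qquad \la T^\top A_jT,Y\ra=b_j\ \ (j>\ell).
\end{equation}
In all of them $Yu_1=\dots=Yu_\ell=0$. For small $\theta>0$ let
\[
\xi=\tfrac12\Bigl(u_0+\sum_{i=1}^\ell\theta^{2^{\ell-i}}u_i\Bigr),\qquad
Y_\theta=\xi\xi^\top+G_\theta,\qquad G_\theta\in\Sy(W^+).
\]
The equations with $j>\ell$ in \eqref{face} remain independent when restricted to
$\Sy(W^+)$. So we can make $Y_\theta$ satisfy them, with
$G_\theta\to Y^*-u_0u_0^\top/4$ as $\theta\to0$. This limit is positive definite
on $W^+$, hence $Y_\theta\succeq0$.

The only equation in \eqref{face} that $Y_\theta$ violates is the first, and the
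violation is $\theta^{2^\ell}/4$. On the other hand
$u_0^\top Y_\theta u_\ell=\theta/4$. Thus $\gamma\le2^{-\ell}$, and \eqref{sturm}
gives $d\ge\ell$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec-proof}

We need two lemmas. The first counts the ways to put one more step in front of a
chain. The second passes from subspaces to SDPs.

\subsection{Lemmas}

\begin{Lemma}\label{step}
Fix the following objects:
\begin{itemize}
\item a subspace $P\subseteq\R^n$ of dimension $r\ge1$, with $V=P^\perp$ of
dimension $n_1$;
\item a subspace $K_1$ of codimension $m_1$ in $\Sy(V)$ that contains a nonzero
psd matrix;
\item a subspace $F\subseteq\Sy(P)$ of dimension $f$ that contains a psd matrix
with range $P$;
\item a subspace $\B$ of dimension $z$ in the $rn_1$-dimensional space of $(P,V)$
blocks.
\end{itemize}
Define $P'$ from $K_1$ as in Lemma \ref{two}. Let $\K$ be the set of subspaces $K$
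whose chain starts with $P_1=P$, and which satisfy
\begin{equation}\label{three}
K\cap\Sy(V)=K_1,\quad K^\perp\cap\Sy(P)=F,\quad
\{Y(P,V):Y\in K,\ Y(P,P)=0\}=\B .
\end{equation}
Then $\K$ is nonempty if and only if $P'=\{0\}$, or $\B$ contains a block $B\ne0$
that vanishes on $P\times P'$. In this case each $K\in\K$ has codimension
$m_1+f+rn_1-z$, and
\[
\dim\K=zm_1+(t(r)-f)(rn_1-z+m_1).
\]
If $P'\ne\{0\}$ and $B$ is such a block, then the $K\in\K$ that contain a $Y$ with
$Y(P,P)=0$, $Y(P,V)=B$, and $Y(P',P')\succ0$ form a set of the same dimension.
\end{Lemma}

\begin{proof}
We first describe all $K$ that satisfy \eqref{three}. Let
$L_1=K_1^\perp\cap\Sy(V)$, let $O=\{Y\in\Sy^n:Y(P,P)=0\}$, and let $K'=K\cap O$.
We identify a $(P,V)$ block with the symmetric matrix that has this off-diagonal
block and zero diagonal blocks. The first and third conditions in \eqref{three}
say that
\[
K'=K_1\oplus\{B+\varphi(B):B\in\B\}
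\]
for a unique linear map $\varphi:\B\to L_1$.

The second condition says that the blocks $Y(P,P)$, for $Y\in K$, fill the space
$G=F^\perp\cap\Sy(P)$. Equivalently, $K/K'$ is the graph of a unique linear map
$\psi:G\to O/K'$. Here $\dim G=t(r)-f$ and $\dim O/K'=rn_1-z+m_1$.

So the solutions of \eqref{three} correspond bijectively to the pairs
$(\varphi,\psi)$, and they form a set of the stated dimension. Each of them has
$\dim K=\dim K_1+z+t(r)-f$, which gives the stated codimension.

Such a $K$ belongs to $\K$ exactly when $P$ is maximal in the sense of Lemma
\ref{two}. If $P'=\{0\}$, this always holds. Let $P'\ne\{0\}$. By part \ref{two-b}
of that lemma, a block $B$ as in the statement must exist if $\K$ is nonempty.

Conversely, given such a $B$, require the $(P',P')$ block of $\varphi(B)$ to be
positive definite. This is an open condition on $\varphi$. It can be met, because
$B\neq 0$ and $L_1$ contains a psd matrix with range $P'$. For these $\varphi$ and
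all $\psi$, part \ref{two-a} applies with $Y=B+\varphi(B)$, and shows that $P$ is
maximal.
\end{proof}

\begin{Lemma}\label{fiber}
Let $K\subseteq\Sy^n$ have dimension $p$ and codimension $m$, and suppose that
both $K$ and $K^\perp$ contain a nonzero psd matrix. The solvable SDPs to which
\eqref{K} attaches $K$ form a set of dimension $p+(m+1)^2$. So do those among them
that satisfy Slater's condition on both sides.
\end{Lemma}

\begin{proof}
For such an SDP, the equations in \eqref{opt} define an affine hyperplane of $K$
that misses the origin. It equals $\{X\in K:\la W,X\ra=1\}$ for a unique nonzero
$W\in K$. The matrices $A_1,\dots,A_m,C$ form a basis of $K^\perp+\R W$, and $b$
is the constant value of $\A$ on the hyperplane. Thus the SDP and the pair
($W$, basis) determine each other. All such pairs form a manifold of dimension
$p+(m+1)^2$.

Consider the open set of pairs for which
\begin{enumerate}[label=(\roman*)]
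\item $\la W,X\ra>0$ for every nonzero psd $X\in K$;
\item every nonzero psd matrix in $K^\perp$, when expanded in the basis, has a
positive coefficient of $C$;
\item the resulting $b$ is nonzero.
\end{enumerate}
This set is nonempty. Indeed, let $W$ and $C$ be the orthogonal projections of
$I$ onto $K$ and $K^\perp$. Let $A_1,\dots,A_{m-1}$ be a basis of
$K^\perp\cap C^\perp$, and let $A_m=W$. Then (i) and (ii) hold because nonzero
psd matrices have positive trace, and $b_m=1$.

Take any pair in this open set. By (i) the hyperplane contains a psd matrix $X^*$.
By (ii) there is a psd matrix $Z^*=C-\sum y_iA_i$ in $K^\perp$. These are feasible
and orthogonal, hence optimal with equal values. So the SDP is solvable, and its
subspace is $K$.

Suppose $(P)$ fails Slater's condition. By the theorem of the alternative, some
nonzero psd matrix $\sum y_iA_i$ has $\la b,y\ra=0$. It lies in $K^\perp$, contrary
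to (ii). Suppose $(D)$ fails Slater's condition. Then some nonzero psd $X$ has
$\A X=0$ and $\la C,X\ra=0$. It lies in $K\cap W^\perp$, contrary to (i).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We prove the following claim by induction on $d\ge0$.

\smallskip\noindent
\emph{Subspaces of $\Sy^n$ with codimension $m$ and type $\tau$ exist if and only
if \eqref{adm} holds. They then form a set of codimension $c(\tau)+1$ in the
Grassmannian.}
\smallskip

For $d=0$ we read \eqref{adm} as $n\ge1$ and $1\le p_0\le t(n)$, and
$c(\tau)+1=0$. The subspaces with $d=0$ are those that contain a positive definite
matrix. They form a nonempty open set, so the claim holds.

Let $d\ge1$, and let $\tau'$ be $\tau$ without its first triple. We drop the index
from $r_1,e_1,f_1,z_1,q_1$, and set
\[
g=t(r)-f,\qquad u=rn_1-z=e-f,\qquad\text{so that}\quad q=g+z .
\]
Each $K$ of type $\tau$ determines a quadruple $(P,K_1,F,\B)$ as in Lemma
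\ref{step}, in which $K_1$ has type $\tau'$ and $\dim\B=z$. Conversely, all members
of the set $\K$ that belongs to such a quadruple have type $\tau$. We count the
quadruples for which $\K$ is nonempty.
\begin{itemize}
\item The subspace $P$ contributes $rn_1$ parameters.
\item By induction, $K_1$ exists exactly when $\tau'$ satisfies \eqref{adm}, with
$(n_1,m_1)$ in place of $(n,m)$. It contributes $p_1m_1-(c(\tau')+1)$ parameters.
\item The subspace $F$ exists exactly when $f\le t(r)$. It ranges over an open
subset of a Grassmannian, and contributes $fg$ parameters.
\item For $\B$ to exist we need $0\le z\le rn_1$, and the second inequality says
$f\le e$. If $d=1$, then $\B$ is arbitrary and contributes $zu$ parameters.

If $d\ge2$, then $\B$ must contain a line from the space of blocks that vanish on
$P\times P_2$. That space has codimension $rr_2$ and dimension $rn_2\ge1$, so this
is possible exactly when $z\ge1$. It is automatic when $z>rr_2$. When
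$1\le z\le rr_2$, we choose the line first and then $\B$, and a generic such $\B$
contains no second line from that space. This gives
\[
(rn_2-1)+(z-1)u=zu-(rr_2+1-z)
\]
parameters.
\end{itemize}
Together, the existence conditions are exactly \eqref{adm}. Set $\mu=0$ if $d=1$,
and $\mu=(rr_2+1-z)_+$ otherwise. We add the fiber dimension $zm_1+g(u+m_1)$ from
Lemma \ref{step}, and find that the subspaces of type $\tau$ form a set of
dimension
\[
rn_1+p_1m_1-(c(\tau')+1)+fg+q(u+m_1)-\mu .
\]
The Grassmannian has dimension $(p_1+q)(m_1+e)=p_1m_1+p_1e+q(u+m_1)+qf$. So the
codimension exceeds $c(\tau')+1$ by
\[
p_1e+fz-rn_1+\mu=p_1e+(f-1)z-u+\mu=f+(f-1)z+e(p_1-1)+\mu .
\]
This is the contribution of $i=1$ to \eqref{formula}, and the claim is proved.

Finally let $d\ge1$ and $p=t(n)-m$. Lemma \ref{fiber} applies to every subspace of
type $\tau$. So the SDPs of type $\tau$, with or without Slater's condition, form
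a set of dimension $pm-(c(\tau)+1)+p+(m+1)^2$. Since
\[
\dim\D(n,m)=(m+1)(p+m)+m=pm+p+(m+1)^2-1,
\]
their codimension is $c(\tau)$. \qed

\medskip
The equations that describe the optimal set of $(D)$ define an affine space with
linear span $K^\perp$. So the same proof gives Theorems \ref{main} and
\ref{degree} for the dual singularity degree, with $t(n)-m$ in place of $m$ in
the formulas.

\section{Conclusion}

We determined the codimension of every type of facial reduction chain that an SDP
can have. Singularity degree $d$ requires about $d^3/8$ coincidences in the data,
and more when $d\ge4$ and there are many constraints. As a result, Sturm's worst
case exponent $2^{-(n-1)}$ improves to $2^{-O(\sqrt n)}$ for generic constraint
matrices, and to $2^{-2k^{1/3}}$ in generic $k$-parameter families. Errors of
essentially these sizes do occur, and perturbing the constraint matrices or the
family does not remove them.

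Three questions remain. Our error bounds concern exponents, and their constants
depend on the instance. It would be useful to know how fast the constants grow as
one type approaches another. Second, we treated the primal and the dual chain
separately, while the normal form of \cite{Pataki} displays both. A joint
codimension formula should involve their relative position. Third, we did not
determine the best constant in front of $\sqrt n$ in Theorem \ref{sqrt}.

\end{document}
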